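\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\Tbal}{T_{\mathrm{bal}}}
\newcommand{\rave}{\lceil\mu\rfloor}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Cost of History Dependence in\\ Load Balancing by Fair Random Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matching algorithm for load balancing is \emph{$F$-fair} if, whatever its history, it uses every edge $\{u,v\}$ with probability at least $F/\max\{\deg(u),\deg(v)\}$. Shiraga and Kijima studied such algorithms on $n$-vertex edge-Markovian graphs with birth probability $p$ and death probability $q$, where $\max\{p,1-q\}=\Omega(1/n)$. They proved that an initial discrepancy $\Delta$ is balanced in $O(r\log(\Delta n)/F)$ steps, where $r=\max\{p/(1-q),(1-q)/p\}$, and suggested that the factor $r$ could be improved.

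This paper shows how far that is possible, by constructing fair algorithms that look at the loads in order to delay balancing. Let the graph be stationary, with $p\le q$, $p+q\le1$ and $n^{-2}\le F\le10^{-7}$. If the edge density is a small constant and $F\le p$, the worst fair algorithm needs $\Omega(r/F)$ steps, and every fair algorithm finishes in $O((r+\log(\Delta n))/F)$ steps. If the average degree is $n^\alpha$, where $\alpha\in(0,1)$ is fixed and $1/\alpha$ is not an integer, and $\Delta$ is polynomially bounded, the worst-case balancing time is
$\Theta\bigl(\log n/(Fq+F^{\lceil1/\alpha\rceil})\bigr)$.
The exponent of $F$ is the diameter of the graph. On static graphs of bounded degree and diameter $D$, for any fixed $F<1/8$, we show that the discrepancy which fairness guarantees in polynomial time is $\Theta(1+D/\log n)$. Matchings drawn independently of the past are known to reach discrepancy $3$.
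\end{abstract}

\section{Introduction}
Processors in a network often have to share indivisible jobs by talking only to their neighbors. A standard method is the \emph{random matching algorithm} \cite{GM96}. In every step it selects a matching, and the two ends of each selected edge split their tokens evenly. A coin decides which end takes an odd token. The coin is important: it lets an excess token wander until it meets a lightly loaded vertex, and this is what makes a constant \emph{discrepancy} (maximum load minus minimum load) reachable on sparse graphs \cite{SS12,BEF25}.

When the links themselves come and go, a basic model is the \emph{edge-Markovian graph} \cite{CMMPS10}, where in each step an absent edge is born with probability $p$ and a present edge dies with probability $q$. Shiraga and Kijima \cite{SK22} analyzed random matching algorithms in this model. Let $n$ be the number of vertices, $\mu$ the average load and $\Delta$ the initial discrepancy. Let $\Tbal$ be the first time at which every load is within $1$ of the integer $\rave=\lceil\mu-1/2\rceil$. For $\max\{p,1-q\}=\Omega(1/n)$, they proved that with high probability
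\begin{align}
\Tbal=O\left(\frac{r\log(\Delta n)}{F}\right),\qquad r=\max\left\{\frac{p}{1-q},\frac{1-q}{p}\right\}.
\label{eq:SK}
\end{align}
Their only requirement on the algorithm is that it is \emph{$F$-fair}: conditionally on the past, each edge $\{u,v\}$ is matched with probability at least $F/\max\{\deg(u),\deg(v)\}$. Unlike the analyses of \cite{SS12,BEF25}, theirs allows the matching to depend on the whole history, including the loads.

The concluding section of \cite{SK22} suggests that the factor $r$ could be improved. It is easy to force this factor by making the graph so sparse that vertices wait a long time for any edge. The real question concerns graphs that change slowly but are well connected at all times. There $r$ is large, and yet the spectral bounds for static graphs suggest that $O(\log(\Delta n)/F)$ steps should be enough. In this paper, we show that they are not enough for history-dependent algorithms, and we find what is.

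\subsection{Results}
We consider \emph{stationary} edge-Markovian graphs with $p\le q$ and $p+q\le1$. Each snapshot is then an Erd\H{o}s--R\'enyi graph $G(n,d/n)$ with $d=np/(p+q)$. Let $T^*=T^*(F,\Delta)$ be the least $t$ such that every $F$-fair algorithm, from every configuration of discrepancy at most $\Delta$, has $\Pr[\Tbal\le t]\ge1/2$.

Our first result is about dense graphs.

\begin{theorem}\label{thm:dense}
Fix a sufficiently large constant $K$, and consider a stationary edge-Markovian graph with $q=Kp$ and $p+q\le1$. If $n^{-2}\le F\le\min\{p,10^{-7}\}$ and $\Delta\ge2$, then
\[
T^*=\Omega\left(\frac rF\right)\qquad\text{and}\qquad T^*=O\left(\frac{r+\log(\Delta n)}{F}\right).
\]
\end{theorem}

So, even when each snapshot contains a constant fraction of all possible edges, the product $r\log(\Delta n)$ in \eqref{eq:SK} can be improved to a sum, but the term $r/F$ cannot be improved. For instance, $p=F=1/n$ and $2\le\Delta\le n^{O(1)}$ give $T^*=\Theta(n^2)$.

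The next result gives the exact order for polynomial degrees, with no relation assumed between $F$ and $p$.

\begin{theorem}\label{thm:poly}
Fix $\alpha\in(0,1)$ such that $1/\alpha$ is not an integer, and let $h=\lceil1/\alpha\rceil$. Consider a stationary edge-Markovian graph with $d=n^\alpha$ and $p+q\le1$. If $n^{-2}\le F\le10^{-7}$ and $2\le\Delta\le n^{O(1)}$, then
\[
T^*=\Theta\left(\frac{\log n}{Fq+F^{h}}\right).
\]
\end{theorem}

Here $h$ is the diameter of a typical snapshot \cite{Bol81}. For $q\ge F^{h-1}$, the worst algorithm is as slow as if it could balance only over newly born edges. For smaller $q$, it pays a factor $1/F$ for every hop of the diameter. Both theorems follow from the general bounds in Section~\ref{sec:main}, which apply to degrees as small as $\log^6n$. The constant $10^{-7}$ is not optimized.

The dependence on the diameter is not special to random graphs. On a static graph, let $T^{(k)}$ be the first time at which the discrepancy is at most $k$.

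\begin{theorem}\label{thm:static}
Let $G$ be a connected static graph with $n\ge2$ vertices, diameter $D$ and maximum degree $d_*$, and let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] For every $0<F<1/8$, there are an $F$-fair algorithm and an initial configuration of discrepancy $k+1$ such that $\Pr[T^{(k)}\le t]\le9nt\,(8F)^{D/k}$ for all integers $t\ge0$.
\item[(ii)] Every $F$-fair algorithm satisfies $\E[T^{(k)}]\le n\Delta^2\lceil D/k\rceil(4d_*/F)^{\lceil D/k\rceil}$.
\end{itemize}
\end{theorem}

For bounded degree and fixed $F<1/8$, discrepancy $k$ is therefore reached in time polynomial in $n$ and $\Delta$ if $k\ge D/\log n$, and may take superpolynomial time if $k=o(D/\log n)$. The algorithm in (i) is the $1/8$-fair \emph{LR algorithm} of \cite{GM96}, with each matched edge dropped with probability at most $1-8F$. On a cycle, an arbitrarily small constant drop probability thus raises the time to reach discrepancy $3$ from $O(n^2\log(\Delta n))$ \cite{BEF25} to $e^{\Omega(n)}$.

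Our lower bounds concern the class of algorithms covered by \eqref{eq:SK}. They are not lower bounds for the specific load-independent algorithms treated as examples in \cite{SK22}.

\subsection{Related works}
Rabani, Sinclair and Wanka \cite{RSW98} bounded the rounding error of discrete load balancing by comparison with a Markov chain. Friedrich and Sauerwald \cite{FS09} reduced this error by randomized rounding, and Sauerwald and Sun \cite{SS12} obtained constant discrepancy on regular graphs within the spectral time bound. The strongest published result of this type that we know is by Berenbrink et al.\ \cite{BEF25}. It gives discrepancy $3$ on every connected graph within that bound, and its random matching model requires the matchings of different steps to be independent. Theorem~\ref{thm:static} shows that this requirement cannot be weakened to a lower bound on conditional probabilities.

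The bound \eqref{eq:SK} builds on the analysis of the complete graph by Berenbrink, Friedetzky, Kaaser and Kling \cite{BFKK19}, and it is the result closest to ours. Our treatment of newly born edges (Lemma~\ref{lem:fresh}) is the key lemma of \cite{SK22} with a better estimate of the degrees. Random walks on edge-Markovian graphs are studied in \cite{CSZ20}. Gilbert, Meir, Paz and Schwartzman \cite{GMPS21} study load balancing when an adversary changes the graph. In our setting the graph is random, and the adversarial part is the choice of the matching.

Adversaries that must leave some probability to chance have been studied for other processes. Examples are the biased random walks of Azar, Broder, Karlin, Linial and Phillips \cite{ABKLP96}, and the smoothed population protocols of Schwartzman and Sudo \cite{SS21}, which run on the complete graph. The proof of Theorem~\ref{thm:static}(i) uses two classical ideas: the Metropolis filter, which is used to bias walks in \cite{ABKLP96}, and the reversible product measures of asymmetric exclusion processes \cite{Lig76}. Part (ii) is a quantitative form of the convergence argument for quantized gossip \cite{KBS07}. As far as we know, the lower bounds of this paper are the first to exploit the history dependence that $F$-fairness permits.

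\section{Preliminaries}
\subsection{Edge-Markovian graphs, and notation}
An edge-Markovian graph is a sequence $G_t=(V,E_t)$, $t=0,1,\ldots$, with $|V|=n$. The pairs of vertices evolve independently. A pair outside $E_t$ belongs to $E_{t+1}$ with probability $p$, and a pair in $E_t$ belongs to $E_{t+1}$ with probability $1-q$. Except in Section~\ref{sec:static}, we assume that $n$ is sufficiently large and that
\begin{align}
0<p\le q,\qquad p+q\le1,\qquad d:=\frac{np}{p+q}\ge\log^6n,\qquad G_0\sim G(n,d/n).
\label{eq:standing}
\end{align}
Then $G_t\sim G(n,d/n)$ for every $t$, and we have $n/d\ge2$ and $r=(1-q)/p$.

Logarithms are natural. We write $A$ for the adjacency matrix of a graph, $J$ for the all-ones matrix, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities between vectors or matrices are entrywise, and $x_+=\max\{x,0\}$.

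\subsection{Fair random matching algorithms}
\subsubsection{Algorithm description}
Let $\Gamma_t\in\mathbb N^V$ be the loads at time $t$. In step $t$, the algorithm draws a matching $M_t\subseteq E_t$. For every $\{u,v\}\in M_t$, one endpoint receives the ceiling of $(\Gamma_t(u)+\Gamma_t(v))/2$ and the other receives the floor, according to an independent fair coin. Unmatched vertices keep their loads. In particular, two matched loads that differ by $1$ are exchanged with probability $1/2$.

Let $\mathcal E_t$ consist of $\Gamma_t$ and of all graphs, matchings and loads before time $t$. As in \cite{SK22}, the distribution of $M_t$ may depend on $\mathcal E_t$ and $G_t$. The algorithm is \emph{$F$-fair} if always
\begin{align}
\Pr[\{u,v\}\in M_t\mid\mathcal E_t,G_t]\ge\frac{F}{\max\{\deg_{G_t}(u),\deg_{G_t}(v)\}}\qquad\text{for all }\{u,v\}\in E_t.
\label{eq:fair}
\end{align}
The algorithm neither sees nor influences future graphs. Hence \eqref{eq:fair} remains true if we also condition on the entire graph sequence. The only fact we need about the LR algorithm is that it draws a $1/8$-fair matching from a distribution that depends on the current graph alone \cite{GM96}.

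\subsubsection{Main theorems}\label{sec:main}
\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:standing} and $n^{-2}\le F\le10^{-7}$, and let $h\ge2$ be an integer with $C\,d^{h-1}\log^2(n/d)\le n$. Put
\[
\lambda=10^6F,\qquad R=\min\{n/d^{h-1},\sqrt d\}.
\]
Then there are an $F$-fair algorithm and a fixed configuration $\Gamma_0\in\{0,1,2\}^V$ such that, with probability at least $0.9$,
\[
\Tbal>\frac{\log R}{3(4\lambda q+\lambda^h)}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:standing}, $0<F\le1$ and $\Delta\ge2$, and let $h$ be a positive integer with $(d/64)^h\ge n\log^2n$. For every $F$-fair algorithm and every $\Gamma_0$ of discrepancy at most $\Delta$, with probability at least $0.9$,
\[
\Tbal=O\left(\frac{\log(\Delta n)}{F}+\frac{\log(n/d)}{Fq+(F/4096)^h}\right),
\]
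where the implied constant is absolute.
\end{theorem}

\section{Two Lemmas for Theorem \ref{thm:lower}}
In this section and the next, we work under the hypotheses of Theorem~\ref{thm:lower}. For large $n$, they imply
\begin{align}
h=o(\log n)\qquad\text{and}\qquad R\ge C\log^2(n/d).
\label{eq:hR}
\end{align}
Call a graph $G$ \emph{good} if it has the following properties.
\begin{itemize}
\item[(G1)] Every degree lies in $[d/2,2d]$.
\item[(G2)] $\|A-(d/n)J\|\le5\sqrt d$.
\item[(G3)] For all distinct $x,v\in V$, at most $4d/R$ neighbors of $v$ are within distance $h-1$ of $x$ in $G-v$.
\end{itemize}

\begin{lemma}\label{lem:good}
$G(n,d/n)$ is good with probability $1-\exp(-\Omega(\log^3n))$. For (G1) and (G2), only \eqref{eq:standing} is needed.
\end{lemma}
\begin{proof}
By the Chernoff bound, all degrees lie in $[d/2,(1+1/\log n)d]$ except with probability $\exp(-\Omega(\log^4n))$. For (G2), apply Lemma~\ref{lem:BvH} to $A-\E A$ with $\sigma=\sqrt d$ and $x=\sqrt d/2$, and use $\E A=(d/n)(J-I)$.

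For (G3), fix $x$ and $v$, and reveal $G-v$. Suppose its degrees are at most $(1+1/\log n)d$. Since $h=o(\log n)$, the ball of radius $h-1$ around $x$ has at most $2d^{h-1}$ vertices. The number of neighbors of $v$ in this ball is binomial, with mean at most $2d^h/n\le2d/R$. It exceeds $4d/R$ with probability at most $\exp(-2d/(3R))$, and $d/R\ge\sqrt d\ge\log^3n$. A union bound over $x$ and $v$ finishes the proof.
\end{proof}

Our algorithm will delete edges from a simple random matching. Given a graph with (G1), mark each edge independently with probability $\rho:=1/(8d)$. The \emph{proposal} $M$ is the set of marked edges that are adjacent to no other marked edge. Since an edge is adjacent to fewer than $4d$ others,
\begin{align}
\rho/2\le\Pr[e\in M]\le\rho\qquad\text{for every edge }e.
\label{eq:marg}
\end{align}
Let $M'$ contain each edge of $M$ independently with probability $1/2$. We will use $M'$ to represent the rounding coins.

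\begin{lemma}\label{lem:conc}
Let $a$ be a probability vector on $V$ with entries at most $2/d$, and let real numbers $c_e$ satisfy $|c_{\{u,v\}}|\le a(u)+a(v)$. Then $Z=\sum_{e\in M'}c_e$ satisfies
\[
\Pr[|Z-\E Z|\ge x]\le4\exp(-\Omega(dx^2))\qquad\text{for }0<x\le1.
\]
\end{lemma}
\begin{proof}
We have $|c_e|\le4/d$. The sum of $|c_e|$ is at most $2d$ over all edges, and at most $1$ over any matching. Let $Z_1=\sum_{e\in M}c_e$. Given $M$, we have $\sum_{e\in M}c_e^2\le4/d$, so Hoeffding's inequality gives the required tail bound for $Z-Z_1/2$. It remains to treat $Z_1$.

Reveal the marks in a fixed order. The increment of the Doob martingale of $Z_1$ at an edge $f$ is $(\one[f\text{ marked}]-\rho)\delta_f$. Here $\delta_f$ is the expected change in $Z_1$ when $f$ is switched from unmarked to marked, given the earlier marks. The switch can add only $f$ to $M$, and it can remove at most two edges, both adjacent to $f$. Thus $|\delta_f|\le12/d$.

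Let $M_0$ be the set of marked edges that are adjacent to no earlier marked edge. This is a matching. An edge earlier than $f$ can be removed by the switch only if it is in $M_0$. An edge later than $f$ is marked with conditional probability $\rho$. Therefore, for every outcome,
\[
\sum_f|\delta_f|\le\sum_f\Bigl(|c_f|+\sum_{e\text{ adjacent to }f}|c_e|\bigl(\rho+\one[e\in M_0]\bigr)\Bigr)\le2d+4d\rho\cdot2d+4d=7d.
\]
The sum of the conditional variances is then at most $\rho\cdot(12/d)\cdot7d\le11/d$. Lemma~\ref{lem:freedman} gives the required tail bound for $Z_1-\E Z_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\subsection{The configuration and the algorithm}
Set
\[
\varphi=32F,\qquad\theta=\frac{\lambda}{2d},\qquad\gamma=4\lambda q+\lambda^h,\qquad N=\lfloor\sqrt R\rfloor,\qquad\varepsilon=\frac4{\sqrt R},\qquad T=\left\lfloor\frac{\log N}{\gamma}\right\rfloor.
\]
Note that $\lambda\le1/10$. By \eqref{eq:hR}, a large enough $C$ ensures $\log N\ge\max\{6,(\log R)/3\}$ and $\varepsilon\le1/20$. Also $T\le n^{2h}\log n\le\exp(\log^2n)$.

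We first choose $\Gamma_0$ at random, independently of the graphs. Give load $2$ to $N$ fixed vertices. Give every other vertex load $1$ with probability $1/4$, and load $0$ otherwise, independently. With probability $1-o(1)$ we have $\mu\le1/2$. In that case $\rave=0$, so the configuration is unbalanced as long as some vertex has load $2$.

All loads stay in $\{0,1,2\}$. Call a vertex a \emph{peak} if its load is $2$, and a \emph{hole} if its load is $0$. Let $\chi_t$ and $\xi_t$ be the indicator vectors of the peaks and of the holes, and let $N_t$ be the number of peaks. When a peak is matched with a hole, both loads become $1$. On any other matched edge, the two loads are kept or exchanged. So the numbers of peaks and of holes never increase.

With $A_t$ the adjacency matrix of $G_t$, define
\[
B_t=\sum_{i=0}^{h-1}(\theta A_t)^i,\qquad w_t=B_t\chi_t,\qquad\Phi_t=\ip{w_t}{\xi_t}.
\]
Thus $w_t(v)$ counts the walks of length less than $h$ from a peak to $v$, where a walk of length $i$ has weight $\theta^i$. If $G_t$ is good, every row of $\theta A_t$ has sum at most $\lambda$. A neighbor $z$ of a hole $v$ is \emph{blocked for $v$} if $z$ is a peak or $w_t(z)>w_t(v)/2$.

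\paragraph{The algorithm.}
If $G_t$ is not good, if $N_t\le1$, or if some load is outside $\{0,1,2\}$, use the LR algorithm. Otherwise, split the peaks into two groups of sizes $\lceil N_t/2\rceil$ and $\lfloor N_t/2\rfloor$ by a fixed rule, and draw a proposal $M$. Independently, draw one of four \emph{types}. The type determines which edges of $M$ are kept in $M_t$.
\begin{itemize}
\item \emph{Peak step} $j\in\{1,2\}$, with probability $\varphi$ each: keep the edges that touch group $j$.
\item \emph{Hole step}, with probability $\varphi$: keep the edges that touch no peak.
\item \emph{Cleaning step}, with probability $1-3\varphi$: keep the edges $\{v,z\}$ such that $v$ is a hole, $z$ has load $1$, and $z$ is not blocked for $v$.
\end{itemize}
Every edge is eligible under at least one of the first three types. By \eqref{eq:marg}, it is matched with probability at least $\varphi\rho/2=2F/d$. All degrees are at least $d/2$, so the algorithm is $F$-fair. The splitting into two groups ensures that
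\begin{align}
N_{t+1}\ge\lfloor N_t/2\rfloor\ge N_t/3\qquad\text{whenever $G_t$ is good and }N_t\ge2.
\label{eq:third}
\end{align}

\begin{lemma}\label{lem:blocked}
If $G_t$ is good, then every hole has at most $\varepsilon d$ blocked neighbors.
\end{lemma}
\begin{proof}
Let $v$ be a hole. By (G3), at most $4dN/R\le\varepsilon d$ neighbors of $v$ are within distance $h-1$ of a peak in $G_t-v$. Let $z$ be any other neighbor. Then $z$ is not a peak, and every walk counted by $w_t(z)$ visits $v$. Cutting each walk at its first visit to $v$ gives
\[
w_t(z)\le w_t(v)\sum_{j\ge1}\theta^jA_t^j(v,z)\le w_t(v)\sum_{j\ge1}\theta^j(2d)^{j-1}\le w_t(v)/2.\qedhere
\]
\end{proof}

\subsection{Proof strategy}
The cleaning steps push holes away from the peaks. The other steps, which fairness forces on us, occur with probability only $O(F)$. A peak is then lost either because $h$ forced moves bring it together with a distant hole, or because a new edge appears and is used before the hole is pushed away. These two mechanisms account for the two terms of $\gamma$.

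The obstacle is that a hole cannot be pushed anywhere if its neighbors are holes too. We call time $t$ \emph{jammed} if some vertex has fewer than $d/10$ neighbors in $G_t$ that are not holes. Section~\ref{sec:jam} shows that jams do not occur, although the loads and the graph are strongly correlated. Section~\ref{sec:drift} shows that, in the absence of jams, $\Phi_t/N_t$ stays of order $\gamma$ on average. Section~\ref{sec:final} turns this into a bound on the decay of $\log N_t$.

\subsection{Jams do not occur}\label{sec:jam}
\begin{lemma}\label{lem:jam}
With probability $1-o(1)$, there is no jammed time $t\le T$ such that $G_0,\ldots,G_t$ are good and $N_u\ge2$ for all $u<t$.
\end{lemma}
\begin{proof}
Draw the types of all steps in advance, and condition on them and on the graph sequence. Fix $t\le T$ such that $G_0,\ldots,G_t$ are good, and fix a vertex $y$. Let $\eta_u=\one-\xi_u$. We bound the $\eta_t$-average over the neighbors of $y$ by tracing it backward in time.

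Call hole steps and cleaning steps \emph{mixing steps}. For a peak step $u<t$, let $W_u=I$. For a mixing step $u<t$, let
\[
W_u=I-\frac12\sum_{e\in E_u}\Pr[e\in M]\,\mathcal L_e,
\]
where $M$ is the proposal on $G_u$ and $\mathcal L_e$ is the Laplacian of the single edge $e$. This matrix is the expectation of the orthogonal projection that averages along $M$. So it is symmetric, stochastic and positive semidefinite. By (G1) and (G2), the Laplacian of $G_u$ has eigenvalues at least $d/2-5\sqrt d\ge d/4$ on $\one^\perp$. With \eqref{eq:marg}, it follows that a mixing step has
\begin{align}
\|W_uf\|\le(1-1/128)\|f\|\qquad\text{for all }f\perp\one.
\label{eq:gap}
\end{align}

Let $a_t$ be the uniform distribution on the neighbors of $y$ in $G_t$, and let $a_u=W_ua_{u+1}$ for $u<t$. Under our conditioning these are fixed probability vectors, with entries at most $2/d$. Put $s=\lceil1000\log(n/d)\rceil$. By \eqref{eq:hR}, we have $s\varepsilon\le0.01$ if $C$ is large enough.

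\emph{One step.} Consider a step $u<t$ with $N_u\ge2$, condition on the execution before it, and write $a=a_{u+1}$. A peak step never turns a vertex into a hole, so in that case $\ip{a_{u+1}}{\eta_{u+1}}\ge\ip{a_u}{\eta_u}$.

In a mixing step, $\ip{a}{\eta_{u+1}-\eta_u}$ is distributed as $\sum_{e\in M'}c_e$. Here $c_{\{v,z\}}=a(v)-a(z)$ if $v$ is a hole, $z$ is not a hole, and $\{v,z\}$ is eligible in this step. All other $c_e$ are zero. If every edge between a hole and a non-hole contributed in this way, the expectation would be $\ip{a}{W_u\eta_u-\eta_u}$. An edge $\{v,z\}$ of this kind is ineligible only if $z$ is blocked for $v$, and omitting it lowers the expectation by at most $\rho\,a(v)$. By Lemma~\ref{lem:blocked}, the total loss is at most $\rho\varepsilon d\le\varepsilon$. Since $W_u$ is symmetric, Lemma~\ref{lem:conc} now shows that
\begin{align}
\ip{a_{u+1}}{\eta_{u+1}}\ge\ip{a_u}{\eta_u}-\varepsilon-\frac1{100s},
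\label{eq:back}
\end{align}
except with probability $4\exp(-\Omega(d/s^2))=\exp(-\Omega(\log^4n))$.

\emph{The starting point.} If at least $s$ mixing steps precede $t$, choose $t_0$ so that exactly $s$ of them lie in $[t_0,t)$. By \eqref{eq:gap},
\[
\|a_{t_0}-\one/n\|_1\le\sqrt{2n/d}\;e^{-s/128}\le0.01.
\]
By Hoeffding's inequality, at least $0.24n$ vertices are initially not holes, except with probability $e^{-\Omega(n)}$. This number never decreases, so $\ip{a_{t_0}}{\eta_{t_0}}\ge0.23$.

If fewer than $s$ mixing steps precede $t$, let $t_0=0$. The entries of $\eta_0$ are independent with means at least $1/4$, and $\|a_0\|^2\le2/d$. So Hoeffding's inequality gives $\ip{a_0}{\eta_0}\ge0.23$, except with probability $e^{-\Omega(d)}$.

In both cases we apply \eqref{eq:back} at most $s$ times. Outside an event of probability $\exp(-\Omega(\log^4n))$, if $N_u\ge2$ for all $u<t$ then
\[
\ip{a_t}{\eta_t}\ge0.23-s\varepsilon-0.01\ge0.2.
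\]
Hence at least $0.2\cdot d/2=d/10$ neighbors of $y$ are not holes. Take a union bound over $y$ and over $t\le T\le\exp(\log^2n)$.
\end{proof}

\subsection{Holes stay away from peaks}\label{sec:drift}
We now drop the conditioning of the last proof. Let $\mathcal F_t$ be the history up to and including $\Gamma_t$ and $G_t$; it does not contain the type of step $t$. Let $\tau$ be the first time $t$ such that $G_t$ is not good, $N_t\le1$, or $t$ is jammed. Put $Y_t=\Phi_t/N_t$ for $t<\tau$, and $Y_t=0$ for $t\ge\tau$.

\begin{lemma}\label{lem:drift}
$\E[Y_{t+1}\mid\mathcal F_t]\le(1-1/2500)\,Y_t+\gamma$.
\end{lemma}
\begin{proof}
We may assume $t<\tau$. Let $\Phi'=\chi_{t+1}^\top B_t\,\xi_{t+1}$ be the potential after the loads have changed but before the graph has changed.

\emph{Cleaning steps.} The peaks do not move. Time $t$ is not jammed, so by Lemma~\ref{lem:blocked} every hole $v$ has at least $d/10-\varepsilon d\ge d/20$ eligible edges. Each of them moves the hole with probability at least $\rho/4=1/(32d)$, and such a move lowers the potential by at least $w_t(v)/2$. So the conditional expectation of $\Phi'/N_{t+1}$ is at most $(1-1/1280)Y_t$.

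\emph{Other steps.} In a hole step, $\chi_{t+1}=\chi_t$ and $\E\xi_{t+1}\le(I+\rho A_t)\xi_t$. In a peak step, $\xi_{t+1}\le\xi_t$ and $\E\chi_{t+1}\le(I+\rho A_t)\chi_t$. The matrices $A_t$ and $B_t$ commute, and $\theta A_tB_t\le B_t+(\theta A_t)^h$. Since $\rho/\theta=1/(4\lambda)$, in both cases
\[
\E\Phi'\le\Phi_t+\rho\,\chi_t^\top A_tB_t\,\xi_t\le\Phi_t+\frac{\Phi_t+\lambda^hN_t}{4\lambda}\le\frac{\Phi_t+\lambda^hN_t}{\lambda}.
\]
These steps have total probability $3\varphi$. Using \eqref{eq:third} and $9\varphi/\lambda=288\cdot10^{-6}$, we obtain
\begin{align}
\E\left[\frac{\Phi'}{N_{t+1}}\,\middle|\,\mathcal F_t\right]\le\Bigl(1-\frac1{1280}\Bigr)Y_t+\frac{9\varphi}{\lambda}(Y_t+\lambda^h)\le\Bigl(1-\frac1{2500}\Bigr)Y_t+\lambda^h.
\label{eq:loadstep}
\end{align}

\emph{The change of the graph.} Let $\beta(v)$ be the number of edges of $E_{t+1}\setminus E_t$ at $v$. A walk in $G_{t+1}$ either is a walk in $G_t$, or has a first edge outside $E_t$. If $G_{t+1}$ is good, all possible continuations after that edge have total weight at most $\sum_{j\ge0}\lambda^j\le2$. So in this case
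\[
\Phi_{t+1}\le\Phi'+2\theta\ip{B_t\chi_{t+1}}{\beta}.
\]
The entries of $B_t\chi_{t+1}$ sum to at most $2N_{t+1}$. Given $\mathcal F_t$ and $\Gamma_{t+1}$, each $\beta(v)$ has expectation at most $np=d(p+q)\le2dq$. The last term therefore has conditional expectation at most $4\lambda qN_{t+1}$. If $G_{t+1}$ is not good, then $Y_{t+1}=0$. Combining this with \eqref{eq:loadstep} proves the lemma.
\end{proof}

\subsection{Final step of the proof}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
No vertex is both a peak and a hole, so $Y_0\le\sum_{i\ge1}\lambda^i\le1$. Lemma~\ref{lem:drift} gives
\[
\sum_{t<T}\E Y_t\le2500(1+\gamma T)\le2500(1+\log N).
\]
Let $t<\tau$. An edge between a peak and a hole is eligible under exactly one type, which has probability $\varphi$. Since $h\ge2$, we have $\theta A_t\le B_t$, and hence
\[
\E[N_t-N_{t+1}\mid\mathcal F_t]\le\varphi\rho\,\chi_t^\top A_t\xi_t\le\frac{\varphi}{4\lambda}\Phi_t=8\cdot10^{-6}\,\Phi_t.
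\]
By \eqref{eq:third}, $N_{t+1}\ge1$ and $\log(N_t/N_{t+1})\le3(N_t-N_{t+1})/N_t$. Summing over $t<\min\{T,\tau\}$, we get
\[
\E\bigl[\log N-\log N_{\min\{T,\tau\}}\bigr]\le24\cdot10^{-6}\cdot2500\,(1+\log N)\le0.07\log N.
\]
By Markov's inequality, $N_{\min\{T,\tau\}}=1$ has probability at most $0.07$.

By Lemmas~\ref{lem:good} and~\ref{lem:jam}, the other two causes of $\tau\le T$ have probability $o(1)$. So with probability at least $0.93-o(1)$, we have both $\tau>T$ and $\mu\le1/2$. On this event a peak exists at all times up to $T$, and thus
\[
\Tbal\ge T+1>\frac{\log N}{\gamma}\ge\frac{\log R}{3\gamma}.
\]
Finally, some fixed value of $\Gamma_0$ achieves at least the average probability.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\subsection{Preliminary for a potential analysis}
Let $L_t(v)=\Gamma_t(v)-\rave$. These integers have an average $\nu$ with $|\nu|\le1/2$. Define
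\[
\psi(a)=a^2-|a|,\qquad\Psi_t=\sum_v\psi(L_t(v)).
\]
Then $\Psi_0\le n\Delta^2$, and the configuration is balanced exactly when $\Psi_t=0$. For integers $a$ and $b$, define
\[
g(a,b)=\begin{cases}(a-b)^2&\text{if }|a-b|\ge2\text{ and }\max\{|a|,|b|\}\ge2,\\0&\text{otherwise.}\end{cases}
\]
Note that $g(a,b)=0$ implies $|a-b|\le2$.

\begin{lemma}\label{lem:g}
\begin{itemize}
\item[(i)] Balancing two loads $a,b$ lowers $\Psi$ by at least $g(a,b)/5$.
\item[(ii)] For every configuration, $\frac1n\sum_{x,y}g(L(x),L(y))\ge\Psi/16$.
\item[(iii)] Let $a'$ be the integer nearest to $a$ among the floor and the ceiling of $(a+a^*)/2$. Define $b'$ from $b$ and $b^*$ in the same way. Then
$g(a,b)\le4\bigl(g(a',b')+g(a,a^*)+g(b,b^*)\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) With $\delta=|a-b|$, the decrease is $\lfloor\delta^2/2\rfloor-(|a|+|b|-|a+b|)$. The bracket is zero unless $a$ and $b$ have opposite signs, and then it equals $2\min\{|a|,|b|\}\le\delta$. So the decrease is nonnegative. Suppose $g(a,b)>0$. The decrease is $2$ if $\delta=2$, at least $2$ if $\delta=3$, and at least $(\delta^2-1)/2-\delta\ge\delta^2/5$ if $\delta\ge4$.

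(ii) For $|a|\ge2$ we have $g(a,b)\ge(|a-b|-1)_+^2$, and the right side is convex in $b$. By Jensen's inequality, any distribution of $b$ with mean $\nu+\zeta$ satisfies
\begin{align}
\E\,g(a,b)\ge(|a|-3/2-|\zeta|)_+^2\ge(|a|/4-|\zeta|)_+^2.
\label{eq:jensen}
\end{align}
Take $b=L(y)$ for a uniform vertex $y$, so that $\zeta=0$, and sum over the $x$ with $|L(x)|\ge2$.

(iii) Let $S=g(a',b')+g(a,a^*)+g(b,b^*)$. We may assume $g(a,b)>0$ and, by symmetry, $|a|\ge2$. If $g(a,a^*)=g(b,b^*)=0$, then $a'=a$ and $b'\in\{b,0\}$, so $g(a',b')>0$. Hence $S\ge4$ in every case. It follows that each of $|a'-b'|$, $|a-a^*|$ and $|b-b^*|$ is at most $\sqrt S$. Therefore
\[
|a-b|\le\tfrac12|a-a^*|+|a'-b'|+\tfrac12|b-b^*|\le2\sqrt S.\qedhere
\]
\end{proof}

The next lemma says that $h$ fair steps can simulate balancing along paths of length $h$, however the algorithm moves the loads in the meantime.

\begin{lemma}\label{lem:paths}
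Condition on the graph sequence and on $\mathcal E_t$. Let $h\ge1$, suppose that $G_t,\ldots,G_{t+h-1}$ have maximum degree at most $2d$, and let $H$ be a common subgraph of them. Let $P$ be the adjacency matrix of $H$ divided by $2d$, and let
$Q_i(u)=\sum_{x,y}P^i(x,y)\,g(L_u(x),L_u(y))$. Then
\[
\E[\Psi_t-\Psi_{t+h}]\ge\tfrac15(F/16)^h\,Q_h(t).
\]
\end{lemma}
\begin{proof}
Fix $u\in[t,t+h)$ and $i\ge1$, and condition on $\mathcal E_u$. Write $\bar v$ for the partner of $v$ in $M_u$, with $\bar v=v$ if $v$ is unmatched. Let $e(v)=g(L_u(v),L_u(\bar v))$. By fairness, $x$ is matched with $z$ with probability at least $FP(x,z)$. Thus
\begin{align}
FQ_i(u)\le\E\sum_{x\text{ matched}}\ \sum_yP^{i-1}(\bar x,y)\,g(L_u(x),L_u(y)).
\label{eq:onehop}
\end{align}
We claim that, for a matched vertex $x$ and any $y$,
\[
g(L_u(x),L_u(y))\le16\,\E\bigl[g(L_{u+1}(\bar x),L_{u+1}(y))\bigm|M_u\bigr]+4e(x)+4e(y).
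\]
If $y\in\{x,\bar x\}$, the left side is at most $e(x)$. Otherwise, apply Lemma~\ref{lem:g}(iii) with $a,a^*,b,b^*$ equal to the loads of $x,\bar x,y,\bar y$. The roundings at $x$ and at $y$ are independent, so with probability at least $1/4$ we have $L_{u+1}(\bar x)=a'$ and $L_{u+1}(y)=b'$. This proves the claim.

Insert the claim into \eqref{eq:onehop}. The map $x\mapsto\bar x$ is injective, and the rows and columns of $P^{i-1}$ sum to at most $1$. By Lemma~\ref{lem:g}(i), $\sum_ve(v)\le10(\Psi_u-\Psi_{u+1})$. We obtain
\[
(F/16)\,Q_i(u)\le\E\,Q_{i-1}(u+1)+5\,\E[\Psi_u-\Psi_{u+1}].
\]
Apply this for $(i,u)=(h,t),(h-1,t+1),\ldots,(1,t+h-1)$, and use $F/16\le1$ and $Q_0=0$.
\end{proof}

\subsection{Phase I}
The first phase uses only the expansion of the individual snapshots.

\begin{lemma}\label{lem:phase1}
For some $T_1=O(\log(\Delta n)/F)$ with $T_1\ge1$, we have $\Psi_{T_1}\le12800\,n/d$ with probability at least $0.99-o(1)$.
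\end{lemma}
\begin{proof}
Suppose that $G_t$ satisfies (G1) and (G2). Let $\zeta(x)$ be the average of $L_t-\nu$ over the neighbors of $x$. The vector $L_t-\nu\one$ is orthogonal to $\one$, and $a^2\le2\psi(a)+1$ for all integers $a$. Hence
\[
\|\zeta\|^2\le\frac4{d^2}\cdot25d\,\|L_t-\nu\one\|^2\le\frac{100(2\Psi_t+n)}{d}.
\]
By \eqref{eq:jensen} and the inequality $(\alpha-\beta)_+^2\ge\alpha^2/2-\beta^2$ for $\alpha,\beta\ge0$, the average of $g(L_t(x),L_t(y))$ over the neighbors $y$ of $x$ is at least $\psi(L_t(x))/32-\zeta(x)^2$. For $|L_t(x)|\le1$ this bound is trivial.

Use Lemma~\ref{lem:paths} with $h=1$ and $H=G_t$. Every row of $P$ sums to at least $1/4$, so for large $n$,
\[
Q_1(t)\ge\tfrac14\bigl(\Psi_t/32-\|\zeta\|^2\bigr)\ge\Psi_t/256-25n/d.
\]
If $\Psi_t>12800\,n/d$, this is at least $\Psi_t/512$, and the expected decrease in step $t$ is at least $F\Psi_t/40960$. The claim follows from Lemma~\ref{lem:good} and Lemma~\ref{lem:decay}, applied to $\Psi_t\,\one[\Psi_t>12800\,n/d]$.
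\end{proof}

\subsection{Phase II}
There are two ways to remove the remaining potential. One uses new edges, and the other uses short paths.

\begin{lemma}\label{lem:fresh}
If $t\ge1$ and $G_{t-1}$ has maximum degree at most $2d$, then $\E[\Psi_{t+1}\mid\mathcal E_t]\le(1-Fq/1120)\Psi_t$.
\end{lemma}
\begin{proof}
Condition on $\mathcal E_t$. Any pair $\{x,y\}$ lies in $E_t$ with probability at least $\min\{p,1-q\}=p$. Given that it does, the expected sum of the degrees of $x$ and $y$ is at most $2(1+2d+np)\le7d$. By \eqref{eq:fair} and Jensen's inequality, the pair is matched with probability at least $Fp/(7d)\ge Fq/(7n)$. Now apply Lemma~\ref{lem:g}(i) and (ii).
\end{proof}

Let $m=\lfloor d/32\rfloor\ge d/64$. It suffices to prove Theorem~\ref{thm:upper} with $h$ replaced by the least integer such that $m^h\ge n\log^2n$, because decreasing $h$ only strengthens the bound. For this choice, $2\le h\le\log n$ and $m^{h-2}\le n/\log^2n$.

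\begin{lemma}\label{lem:count}
Suppose $q\le1/(2h)$, and let $H=G_t\cap\cdots\cap G_{t+h-1}$. With probability $1-o(1)$, every two distinct vertices are joined in $H$ by at least $m^h/n$ paths of length $h$.
\end{lemma}
\begin{proof}
We have $H\sim G(n,\pi)$ with $\pi=(d/n)(1-q)^{h-1}\in[d/(2n),d/n]$. Fix distinct vertices $x$ and $y$. Split the other vertices into $V_1$ and $V_2$, with $|V_1|\ge0.6n$ and $|V_2|\ge n/4$. By the Chernoff bound, each of the following steps fails with probability $\exp(-\Omega(\log^2n))$.

First, $y$ has at least $d/8\ge4m$ neighbors in $V_2$ in expectation. Choose a set $S'$ of $m$ of them.

Next, let $S_0=\{x\}$. For $0\le i\le h-3$, we construct a set $S_{i+1}\subseteq V_1$ of $m^{i+1}$ previously unused neighbors of $S_i$. At least $n/2$ vertices of $V_1$ are unused. Since $\pi m^i\le1$, each of them is adjacent to $S_i$ with probability at least $\pi m^i/2$, independently. The expected number of candidates is thus at least $dm^i/8\ge4m^{i+1}$.

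Finally, the pairs between $S_{h-2}$ and $S'$ have not been examined. The expected number of edges among them is at least $16m^h/n$, so there are at least $m^h/n$ such edges. Each gives a different path of length $h$ from $x$ to $y$. Take a union bound over $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start at the time $T_1$ of Lemma~\ref{lem:phase1}, and consider the process $\Psi_t\,\one[\Psi_{T_1}\le12800\,n/d]$. By Lemmas~\ref{lem:good}, \ref{lem:fresh} and~\ref{lem:decay}, it vanishes within
\[
O\bigl(\log(n/d)/(Fq)\bigr)
\]
further steps, with probability at least $0.99-o(1)$. If $q>1/(2h)$, then $Fq\ge(F/2)^h$, and this already proves the theorem.

Otherwise, divide time into blocks of $h$ steps. With probability $1-o(1)$, the graphs of a given block satisfy (G1) and the conclusion of Lemma~\ref{lem:count}. In that case $P^h(x,y)\ge128^{-h}/n$ for all $x\ne y$. By Lemma~\ref{lem:paths} and Lemma~\ref{lem:g}(ii), the block multiplies the expected potential by at most $1-(F/2048)^h/80$. Apply Lemma~\ref{lem:decay}, with a filtration that contains the graph sequence from the start. With probability at least $0.99-o(1)$, the process vanishes within
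\[
O\bigl(h\,(2048/F)^h\log(n/d)\bigr)=O\bigl((4096/F)^h\log(n/d)\bigr)
\]
further steps. The smaller of the two bounds gives the theorem.
\end{proof}

\section{Implications of Theorems \ref{thm:lower} and \ref{thm:upper}}
\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Here $n/d=K+1$. For large $K$ and $n$, both general theorems apply with $h=2$, and $R=K+1$. Since $F\le p\le q$, Theorem~\ref{thm:lower} gives $T^*=\Omega(1/(Fq))$. Theorem~\ref{thm:upper} gives $T^*=O(\log(\Delta n)/F+1/(Fq))$. It remains to note that $r=K(1-q)/q\ge1$, so that $r/K\le1/q\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We have $(h-1)\alpha<1<h\alpha$, so both general theorems apply with this $h$. Moreover, $\log R$, $\log(n/d)$ and $\log(\Delta n)$ are all $\Theta(\log n)$. Since $h$ is constant and $Fq+F^h\le2F$, the two bounds agree up to constant factors.
\end{proof}

\paragraph{Polylogarithmic degree.}
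On sparser graphs, even a constant $F$ permits a large delay. Take $d=\log^6n$, $F=10^{-7}$ and $h=\lfloor\log n/\log d\rfloor$. Under \eqref{eq:standing}, Theorem~\ref{thm:lower} gives
\[
T^*=\Omega\bigl(\min\{1/q,\;n^{c/\log\log n}\}\bigr)
\]
for an absolute constant $c>0$, already with $\Delta=2$. For $\Delta\le n^{O(1)}$, Theorem~\ref{thm:upper} gives
\[
T^*=O\bigl(\min\{(\log n)/q,\;n^{c'/\log\log n}\}\bigr)
\]
for another absolute constant $c'$.

\section{Static Graphs: Proof of Theorem \ref{thm:static}}\label{sec:static}
Call a step \emph{dissipative} if it matches two vertices whose loads differ by at least $2$. Any other step only permutes the loads.

\begin{proof}[Proof of (i)]
Let $u_0$ and $u_1$ be at distance $D$, and let $\ell(v)$ be the distance from $u_0$ to $v$. Put $s=D/k$ and $\varphi=8F$.

The algorithm draws a matching by the LR algorithm and then treats its edges independently. An edge is kept with probability $\varphi$ if its loads differ by at least $2$, or if they differ by $1$ and the heavier endpoint has the larger value of $\ell$. Every other edge is kept. This algorithm is $F$-fair. We may assume $\varphi^s\le1/2$, since otherwise the claim is trivial.

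Let $\omega$ be the product distribution on $\{0,\ldots,k+1\}^V$ in which $v$ has load $j$ with probability proportional to $\varphi^{U_v(j)}$, where
\[
U_v(j)=s\binom j2-j\,\ell(v),\qquad\text{so that}\qquad U_v(j+1)-U_v(j)=sj-\ell(v).
\]
Consider an auxiliary process, which follows the same rules but discards every edge whose loads differ by at least $2$. Replacing the loads $(j+1,j)$ at $(u,v)$ by $(j,j+1)$ multiplies $\omega$ by $\varphi^{\ell(u)-\ell(v)}$. For adjacent $u$ and $v$, this factor is exactly the ratio of the probabilities of the exchange and of its reverse. So the update of each edge is reversible with respect to $\omega$. The LR matching is independent of the loads, and hence $\omega$ is stationary for the auxiliary process.

Let $u$ and $v$ be adjacent. If $a\ge b+2$, the $\omega$-probability of the loads $(a,b)$ at $(u,v)$ is that of $(a-1,b+1)$ multiplied by
\[
\varphi^{s(a-b-1)+\ell(v)-\ell(u)}\le\varphi^{s-1}.
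\]
The map $(a,b)\mapsto(a-1,b+1)$ is injective. So, under $\omega$, the loads of $u$ and $v$ differ by at least $2$ with probability at most $2\varphi^{s-1}$.

Start both processes from the same sample of $\omega$, and use the same random choices. They agree until the first dissipative step of the real process. A matching has at most $n/2$ edges, so a dissipative step occurs among the first $t$ steps with probability at most
\[
t\cdot\frac n2\cdot2\varphi^{s-1}\cdot\varphi=nt\varphi^s.
\]

At $u_0$, the loads $0,1,2,3,\ldots$ have relative weights $1,1,\varphi^s,\varphi^{3s},\ldots$, whose sum is at most $3$. At $u_1$, the same is true of the loads $k+1,k,k-1,\ldots$. Thus $\Gamma_0(u_0)=0$ and $\Gamma_0(u_1)=k+1$ hold together with probability at least $1/9$. Condition on this event. Then the discrepancy is $k+1$ until the first dissipative step, and each step is the first dissipative one with probability at most $9n\varphi^s$.

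To fix one configuration for all $t$, let $\sigma$ be the index of the first dissipative step. Because the algorithm is a time-homogeneous Markov chain, it suffices to choose the configuration for a geometric time. Let $\kappa=n\varphi^s$, let $\Omega$ be the set of configurations of discrepancy $k+1$, and let $K_0$ be the transition matrix on $\Omega$ of the chain killed at a dissipative step. The set $\Omega$ is invariant under permutations of the loads, so $\omega(\cdot\mid\Omega)$ is stationary for the auxiliary process, and its killing probability in one step is at most $9\kappa$. Moreover, $K_0$ is reversible with respect to $\omega$: given the LR matching, its kernel is a product of reversible edge updates on disjoint edges and of survival factors for the edges that do not change. The Rayleigh quotient of $\one$ shows that the Perron eigenvalue $\Lambda$ of $K_0$ is at least $1-9\kappa$. Let $f\ge0$ be a corresponding right eigenvector, and start from a configuration where $f$ is maximal. Then
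\[
\Pr[\sigma\ge t]=(K_0^t\one)(\Gamma_0)\ge\frac{(K_0^tf)(\Gamma_0)}{f(\Gamma_0)}=\Lambda^t\ge1-9\kappa t
\]
for all $t$. On the event $\sigma\ge t$ we have $T^{(k)}>t$, which proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $s=\lceil D/k\rceil$. The sum $\sum_v(\Gamma_t(v)-\mu)^2$ is initially at most $n\Delta^2$. It never increases, and a dissipative step lowers it by at least $2$. So it suffices to show that, whenever the discrepancy exceeds $k$, one of the next $s$ steps is dissipative with probability at least $(F/(4d_*))^s$.

Cut a shortest path between a heaviest and a lightest vertex into at most $k$ pieces of length at most $s$. The ends $x,y$ of some piece have loads that differ by at least $2$. Let $x'$ be the vertex after $x$ on a shortest path to $y$. With probability at least $F/d_*$, the edge $\{x,x'\}$ is matched. If the step is not dissipative, then $x'\ne y$, and with probability at least $1/4$ the vertex $x'$ receives the load of $x$ while $y$ keeps its own. The distance between the two loads has then dropped by one. Repeating this at most $s$ times proves the claim.
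\end{proof}

\section{Concluding Remark}
The history-independent analysis of \cite{SK22} pays a factor $r$ because it relies only on the chance that a given edge is present in the next step. We have shown that, on dense stationary graphs and for small $F$, some fair algorithms really do pay this factor. More generally, in the range of Theorem~\ref{thm:poly}, the old edges of the graph contribute exactly the additional rate $F^h$. A better bound in these ranges must use some property of the algorithm beyond fairness.

Several cases remain open. Our two general bounds differ by a factor exponential in $h$ when the diameter grows, and they use different values of $h$ when $d$ is within a polylogarithmic factor of some $n^{1/j}$. We have not treated $d<\log^6n$, nor proved a lower bound for the term $\log(\Delta n)/F$. It would also be interesting to extend Theorem~\ref{thm:lower} to all $F<1/8$, as Theorem~\ref{thm:static} does for static graphs.

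\begin{thebibliography}{99}\small
\bibitem{ABKLP96} Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips. Biased random walks. \emph{Combinatorica}, 16:1--18, 1996.
\bibitem{BvH16} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44:2479--2506, 2016.
\bibitem{BEF25} P. Berenbrink, R. Els\"asser, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.
\bibitem{BFKK19} P. Berenbrink, T. Friedetzky, D. Kaaser, and P. Kling. Tight \& simple load balancing. In \emph{IPDPS}, 2019.
\bibitem{Bol81} B. Bollob\'as. The diameter of random graphs. \emph{Trans. Amer. Math. Soc.}, 267:41--52, 1981.
\bibitem{CSZ20} L. Cai, T. Sauerwald, and L. Zanetti. Random walks on randomly evolving graphs. In \emph{SIROCCO}, 2020. arXiv:2006.10589.
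\bibitem{CMMPS10} A. Clementi, C. Macci, A. Monti, F. Pasquale, and R. Silvestri. Flooding time of edge-Markovian evolving graphs. \emph{SIAM J. Discrete Math.}, 24:1694--1712, 2010.
\bibitem{Fre75} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
\bibitem{FS09} T. Friedrich and T. Sauerwald. Near-perfect load balancing by randomized rounding. In \emph{STOC}, 2009.
\bibitem{GM96} B. Ghosh and S. Muthukrishnan. Dynamic load balancing by random matchings. \emph{J. Comput. System Sci.}, 53:357--370, 1996.
\bibitem{GMPS21} S. Gilbert, U. Meir, A. Paz, and G. Schwartzman. On the complexity of load balancing in dynamic networks. In \emph{SPAA}, 2021. arXiv:2105.13194.
\bibitem{KBS07} A. Kashyap, T. Ba\c{s}ar, and R. Srikant. Quantized consensus. \emph{Automatica}, 43:1192--1203, 2007.
\bibitem{Lig76} T. M. Liggett. Coupling the simple exclusion process. \emph{Ann. Probab.}, 4:339--356, 1976.
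\bibitem{RSW98} Y. Rabani, A. Sinclair, and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In \emph{FOCS}, 1998.
\bibitem{SS12} T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{FOCS}, 2012. arXiv:1201.2715.
\bibitem{SS21} G. Schwartzman and Y. Sudo. Smoothed analysis of population protocols. In \emph{DISC}, 2021. arXiv:2105.12262.
\bibitem{SK22} T. Shiraga and S. Kijima. An analysis of load-balancing algorithms on edge-Markovian evolving graphs. arXiv:2208.12130, 2022.
\end{thebibliography}

\appendix
\section{Tools}
Besides the Chernoff and Hoeffding inequalities, we use the following three facts.

\begin{lemma}[{\cite[Corollary 3.12 and Remark 3.13]{BvH16}}]\label{lem:BvH}
There is an absolute constant $c>0$ with the following property. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, and at most $1$ in absolute value. If $\sum_j\E X_{ij}^2\le\sigma^2$ for all $i$, then $\Pr[\|X\|\ge3\sqrt2\,\sigma+x]\le n\exp(-cx^2)$ for all $x\ge0$.
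\end{lemma}

\begin{lemma}[\cite{Fre75}]\label{lem:freedman}
Let $X_0,\ldots,X_m$ be a martingale whose increments are at most $b$ in absolute value, and whose conditional variances always sum to at most $v$. Then $\Pr[|X_m-X_0|\ge x]\le2\exp\bigl(-x^2/(2v+2bx)\bigr)$ for all $x>0$.
\end{lemma}

\begin{lemma}\label{lem:decay}
Let $z\ge1$ and $0<\beta<1$. Let $Z_0\ge Z_1\ge\cdots$ be adapted to a filtration $(\mathcal F_j)$, with values in $\{0\}\cup[1,z]$. Suppose that for each $j$ there is an event $\mathcal B_j\in\mathcal F_j$, of probability at least $1-\delta$, on which $\E[Z_{j+1}\mid\mathcal F_j]\le(1-\beta)Z_j$. Then $j_*=\lceil2\beta^{-1}\log(100z)\rceil$ satisfies $\Pr[Z_{j_*}>0]\le0.01+2\delta$.
\end{lemma}
\begin{proof}
Let $S_j$ be the number of $i<j$ for which $\mathcal B_i$ occurs. Then $Z_j(1-\beta)^{-S_j}$ is a supermartingale. Hence
\[
\Pr[Z_{j_*}\ge1\text{ and }S_{j_*}\ge j_*/2]\le z(1-\beta)^{j_*/2}\le0.01.
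\]
By Markov's inequality applied to $j_*-S_{j_*}$, we also have $\Pr[S_{j_*}<j_*/2]\le2\delta$.
\end{proof}

\end{document}
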